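# Step-sizes beyond the symmetry bound: the stability threshold of NoLips and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman proximal gradient method NoLips is known to converge for step-sizes below $(1+\alpha)/L$, where $\alpha\in[0,1]$ is the symmetry coefficient of the kernel. We ask whether convergence really stops there. If the dimension is unrestricted, it does so exactly when $\alpha=0$ or $\alpha=1$. For every other kernel, the unmodified method converges at the rate $O(1/k)$ on an explicit, strictly longer range of steps, although the objective need not decrease. As $\alpha\to1$, the loss with respect to the Euclidean bound $2/L$ is at most of order $(1-\alpha)^2$, up to logarithms. As $\alpha\to0$, the margin above $1/L$ lies between the orders $\alpha$ and $\sqrt\alpha$, and both occur. For every kernel with $\alpha=0$, each step longer than $1/L$ produces an attracting cycle on some convex problem. We also prove that the classical multiplicative scheme for nonnegative linear systems can cycle under an arbitrarily small over-relaxation, even when the system has a unique, positive solution.

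*Key words:* Bregman distance, proximal-gradient algorithms, relative smoothness, symmetry coefficient, step-size, periodic orbits, iterative scaling

*MSC subject classification:* 90C25, 65K05

## 1. Introduction

The Euclidean proximal gradient method has a simple step-size theory. Every constant step below $2/L$ works on every convex problem, and the step $2/L$ can fail. Bauschke, Bolte and Teboulle [1] studied the Bregman version of the method, called NoLips, for the problem

$$(\mathcal P)\qquad v(\mathcal P)=\inf\{\Phi(x):=f(x)+g(x):\ x\in\overline{\operatorname{dom}}\,h\},$$

where $h$ is a Legendre function and $Lh-g$ is convex. They introduced the symmetry coefficient

$$\alpha(h)=\inf\{D_h(x,y)/D_h(y,x):\ x\ne y\in\operatorname{int}\operatorname{dom}h\},$$

proved convergence for steps below $(1+\alpha(h))/L$, and proposed $\alpha(h)$ as a sharp measure of the admissible steps.

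To our knowledge, this is still the longest known range of constant steps. The analyses in [3, 9, 15] use steps up to $1/L$. The works [13, 16] estimate or compute $\alpha(h)$ for particular kernels. The adaptive rules of [17] use local estimates, and the threshold $2/L$ studied in [19] is a local, second-order one. On the negative side, the example of [4] concerns iterates that fail to converge while the values do converge.

The bound of [1] is the exact condition for the objective to *decrease at every step* (Remark 2). A method can, however, converge without decreasing. This leads to our question: *for a given kernel, at which step-size does NoLips stop converging, and does the symmetry coefficient determine it?*

**Contribution and Outline.** In Section 2 we define the dimension-free stability threshold $\kappa_\infty(h)$, measured in units of $1/L$. Write $\alpha=\alpha(h)$.

- Section 3 extends the range of convergence. Theorem 1 gives an explicit bound $\kappa_\infty(h)\ge1+\theta^*(\alpha)>1+\alpha$ for $0<\alpha<1$. Theorem 2 gives $\kappa_\infty(h)\ge2-C(1-\alpha)^2\log^2(1-\alpha)$ for $\alpha$ near $1$.
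- Section 4 gives the converse. Theorem 3 shows that $\kappa_\infty(h)\le(1+2\sqrt\alpha)/(1-2\sqrt\alpha)$ for every kernel with $\alpha<1/4$. Theorem 4 shows that $\kappa_\infty(h)-1$ can be of order $\alpha$ and can be of order $\sqrt\alpha$. If $g$ is allowed to be nonconvex, cycles begin exactly at $1+\alpha$ (Proposition 1).
- Section 5 treats the multiplicative scheme of [1, §5.3].

**Notation.** We follow [1, 18]. The space $X$ is Euclidean, and

$$D=D_h,\qquad \sigma(x,y)=D(x,y)+D(y,x)=\langle\nabla h(x)-\nabla h(y),x-y\rangle .$$

On $X^N$ we use the kernel $h_N(x_1,\dots,x_N)=\sum_ih(x_i)$, for which $\alpha(h_N)=\alpha(h)$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2. A Closer Look at the Step-Size Rule

### 2.1. The Problem and Blanket Assumptions

**Assumption A.**

(i) $h$ is Legendre, $f$ is proper lsc convex, and $\operatorname{dom}f\cap\operatorname{int}\operatorname{dom}h\neq\emptyset$.

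(ii) $g$ is proper lsc convex, $\operatorname{dom}g\supset\operatorname{dom}h$, and $g$ is differentiable on $\operatorname{int}\operatorname{dom}h$.

(iii) $Lh-g$ is convex on $\operatorname{int}\operatorname{dom}h$.

(iv) $(\mathcal P)$ has a solution.

After dividing $f$ and $g$ by $L$, **we take $L=1$ throughout, and we write the step-size as $\lambda=1+\theta$.** From $x^0\in\operatorname{int}\operatorname{dom}h$, NoLips generates

$$x^{k+1}=\operatorname*{arg\,min}_{u}\Big\{f(u)+\langle\nabla g(x^k),u-x^k\rangle+\tfrac1\lambda D(u,x^k)\Big\}.\tag{1}$$

We use two results on well-defined sequences (1). First [1, Lemma 5], for every $\lambda>0$ and $u\in\operatorname{dom}h$,

$$\lambda\big(\Phi(x^{k+1})-\Phi(u)\big)\le D(u,x^k)-D(u,x^{k+1})+\theta D(x^{k+1},x^k).\tag{2}$$

Second [1, Theorem 1], $\Phi(x^k)\to v(\mathcal P)$ if $\lambda<1+\alpha$. We also use the three points identity

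$$D(x,z)=D(x,y)+D(y,z)+\langle\nabla h(y)-\nabla h(z),x-y\rangle .$$

Estimates of the following type are familiar in Monge–Ampère theory; see [10].

**Lemma 1 (Growth along rays).** *Let $\alpha>0$, $p=1+\alpha$ and $q=1+1/\alpha$. Then $\operatorname{dom}h=\operatorname{dom}h^*=X$, and for all $x,w\in X$ and $t\ge1$,*

$$t^pD(x+w,x)\le D(x+tw,x)\le t^qD(x+w,x).$$

*Proof.* Let $x\in\operatorname{int}\operatorname{dom}h$ and $r(t)=D(x+tw,x)$. While the ray stays in $\operatorname{int}\operatorname{dom}h$, we have $tr'(t)=\sigma(x+tw,x)\in[p\,r(t),q\,r(t)]$. Integration gives the inequalities. It also shows that $r'$ would stay bounded up to any finite exit time, which essential smoothness forbids [18, Lemma 26.2]. Hence $\operatorname{dom}h=X$. The same argument applies to $h^*$, since $\alpha(h^*)=\alpha(h)$. ■

### 2.2. A Stability Measure for $h$

**Definition 1 (Stability threshold).** A step $\lambda>0$ is *safe* for $h$ if, for all $(f,g)$ satisfying Assumption A with $L=1$ and all $x^0\in\operatorname{int}\operatorname{dom}h$, the sequence (1) is well defined and $\Phi(x^k)\to v(\mathcal P)$. We set

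$$\kappa(h)=\sup\{\bar\lambda:\ \text{every }\lambda\in(0,\bar\lambda)\text{ is safe for }h\},\qquad\kappa_\infty(h)=\inf_{N\ge1}\kappa(h_N).$$

The subproblem in (1) is coercive if $\operatorname{dom}h^*=X$. It is also coercive if $\lambda<1$, because its objective then dominates $\Phi+(1/\lambda-1)D(\cdot,x^k)$ up to a constant. In both cases (1) is well defined. Therefore

$$1+\alpha\le\kappa_\infty(h)\le\kappa(h)\le2.\tag{3}$$

For the last inequality, take $f=0$, $g=D(\cdot,\bar x)$ and $\lambda=2$. Each step then reflects $\nabla h(x^k)$ about $\nabla h(\bar x)$.

**Remark 1.** Asymmetry is invisible in one variable. Let $X=\operatorname{dom}h=\operatorname{dom}h^*=\mathbb R$ and $0\le\theta<1$. In the coordinate $h'(x)$, the gradient step has difference quotients in $[-\theta,1]$, and the proximal step has them in $[0,1]$. Their composition is an averaged map, so $\kappa(h)=2$. This is why we consider the separable kernels $h_N$, which are also the ones used in practice.

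## 3. NoLips with Longer Steps: Complexity and Convergence

We may assume that $x^0\in\operatorname{dom}f$, since otherwise we can start from $x^1$. Let $\varphi=h-g$. The optimality condition for (1) reads

$$s^{k+1}:=\lambda^{-1}\big(\nabla h(x^k)-\nabla h(x^{k+1})\big)-\nabla g(x^k)\in\partial f(x^{k+1}).$$

To each step we attach four nonnegative numbers:

$$A_k=D(x^{k+1},x^k),\qquad B_k=D(x^k,x^{k+1}),\qquad Q_k=D_\varphi(x^{k+1},x^k),$$

$$R_k=f(x^k)-f(x^{k+1})-\langle s^{k+1},x^k-x^{k+1}\rangle .$$

Since $D_g(x^{k+1},x^k)=A_k-Q_k$, we have $\Phi(x^k)-\Phi(x^{k+1})=R_k+(A_k+B_k)/\lambda-A_k+Q_k$. That is,

$$\lambda\big(\Phi(x^k)-\Phi(x^{k+1})\big)=B_k-\theta A_k+\lambda(Q_k+R_k).\tag{4}$$

**Remark 2.** If $\theta>\alpha$, choose $a,b$ with $D(a,b)<\theta D(b,a)$. Take $f=0$ and $g=D(\cdot,\bar x)$, where $\lambda\nabla h(\bar x)=\theta\nabla h(a)+\nabla h(b)$. Then (1) maps $a$ to $b$, and (4) gives $\Phi(b)>\Phi(a)$. So no argument based on one-step descent of $\Phi$ can pass $1+\alpha$.

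We therefore compare two consecutive steps.

**Lemma 2 (Two consecutive steps).** *Let $\operatorname{dom}h=\operatorname{dom}h^*=X$ and $(u,x,v)=(x^k,x^{k+1},x^{k+2})$. Put $z=\nabla\varphi(u)-\nabla\varphi(x)$ and $d=s^{k+2}-s^{k+1}$. Then*

$$\nabla h(v)-\nabla h(x)=\theta\big(\nabla h(u)-\nabla h(x)\big)-\lambda(z+d),\tag{5}$$

$$\langle z,w\rangle\le Q_k+D(x+w,x)\quad(w\in X),\qquad\langle d,v-x\rangle\ge0,\qquad\langle d,u-v\rangle\le R_k.\tag{6}$$

*Proof.* Subtracting the definitions of $s^{k+1}$ and $s^{k+2}$ gives (5). By the three points identity for $\varphi$,

$$\langle z,w\rangle=Q_k+D_\varphi(x+w,x)-D_\varphi(x+w,u).$$

Since $0\le D_\varphi\le D$, the first inequality in (6) follows. The second is the monotonicity of $\partial f$. For the third, add $\langle s^{k+2},u-v\rangle\le f(u)-f(v)$ and $\langle s^{k+1},v-x\rangle\le f(v)-f(x)$, and subtract $\langle s^{k+1},u-x\rangle$ from both sides. ■

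The first inequality in (6) is the Bregman cocoercivity of [8, Lemma 3], applied to $h-g$ in place of $g$. The second is also used in [17].

**Lemma 3 (Summability suffices).** *Let $\operatorname{dom}h=\operatorname{dom}h^*=X$, $\theta\ge0$ and $\sum_kA_k<\infty$. Then $\{x^k\}$ converges to a solution. Moreover, for every solution $\bar x$,*

$$\lambda\sum_{k\ge1}\big(\Phi(x^k)-v(\mathcal P)\big)\le D(\bar x,x^0)+\theta\sum_{k\ge0}A_k.\tag{7}$$

*Proof.* We argue as in [1, Theorem 2]. Inequality (2) with $u=\bar x$ gives (7), and shows that $D(\bar x,x^k)$ converges. This quantity equals $D_{h^*}(\nabla h(x^k),\nabla h(\bar x))$. Hence $\{\nabla h(x^k)\}$ is bounded, and so is $\{x^k\}$. A cluster point $x^*$ is a solution, by (7) and lower semicontinuity. Thus $D(x^*,x^k)$ converges, necessarily to $0$. This excludes any other cluster point. ■

### 3.1. An Explicit Step-Size Rule

For $\alpha\in(0,1]$, let $\theta^*(\alpha)$ be the root in $(0,1]$ of

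$$\Big(2-\frac{1-\alpha}{1+\alpha}\,\theta\Big)^{1+\alpha}=2(1+\theta)^\alpha.\tag{8}$$

The left side is nonincreasing in $\theta$ and the right side is increasing. Comparing them at $0$ and $1$ shows that the root exists and is unique.

If $\alpha<1$, the weighted arithmetic–geometric mean inequality for the distinct numbers $2$ and $1+\alpha$ gives

$$\Big(\frac{2+\alpha(1+\alpha)}{1+\alpha}\Big)^{1+\alpha}>2(1+\alpha)^\alpha .$$

These are the two sides of (8) at $\theta=\alpha$. Hence $\theta^*(\alpha)>\alpha$ for $0<\alpha<1$. Taking logarithms in (8) shows that $\theta^*(\alpha)\sim(2\log2)\,\alpha$ as $\alpha\to0$.

**Theorem 1 (Convergence beyond the symmetry bound).** *Let $\alpha>0$ and $0\le\theta<\theta^*(\alpha)$. Put*

$$m=2-\frac{1-\alpha}{1+\alpha}\theta,\qquad t=(m/\lambda)^\alpha-1,\qquad\delta=(1+t)m-2 .$$

*Then $t,\delta>0$, and $\{x^k\}$ converges to a solution. For every solution $\bar x$ and every $n\ge1$,*

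$$\Phi(x^n)-v(\mathcal P)\le\frac1{\lambda n}\Big[D(\bar x,x^0)+\frac{\theta+2t}{\delta}\Big(\lambda\big(\Phi(x^0)-v(\mathcal P)\big)+2tD(x^1,x^0)\Big)\Big].$$

*In particular, $\kappa_\infty(h)\ge1+\theta^*(\alpha)$.*

*Proof.* The condition $\theta<\theta^*(\alpha)$ says exactly that $\delta>0$. Since $m\le2$, it also gives $t>0$. Set

$$c=(1+\lambda)(1+t)-\lambda(1+t)^q=\frac{2\theta(1+t)}{1+\alpha},$$

where the equality uses $(1+t)^q=(1+t)m/\lambda$. Then $c\ge0$. Also $c\le1$, because $(1+t)^q\ge1+2t$. Direct substitution gives

$$\alpha c+2t-\theta(1+t)=\delta.\tag{9}$$

Take the inner product of (5) with $v-x$. The three points identity gives $\langle\nabla h(u)-\nabla h(x),v-x\rangle\le A_k+A_{k+1}$. With (6), we obtain

$$A_{k+1}+B_{k+1}\le\theta(A_k+A_{k+1})+\lambda\langle z,x-v\rangle.\tag{10}$$

Let $w=t(x-v)$, so that $x+w=v+(1+t)(x-v)$. By the three points identity and Lemma 1,

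$$D(x+w,x)=D(x+w,v)-B_{k+1}-t\sigma(x,v)\le\big((1+t)^q-1\big)B_{k+1}-t(A_{k+1}+B_{k+1}).$$

Multiply (10) by $t$, and bound $\langle z,w\rangle$ by (6) and the last display. With $W_k:=2tA_k+(c-1)B_k$, the result is

$$W_{k+1}\le\lambda Q_k+t\theta A_k .$$

The right side is nonnegative, so it also bounds $W_{k+1}^+=\max(W_{k+1},0)$.

Define $V_k=\lambda(\Phi(x^k)-v(\mathcal P))+W_k^+\ge0$. By (4), (9) and $B_k\ge\alpha A_k$,

$$V_k-V_{k+1}\ge B_k-\theta(1+t)A_k+W_k=cB_k+\big(2t-\theta(1+t)\big)A_k\ge\delta A_k .$$

Thus $\sum_kA_k\le V_0/\delta$, and Lemma 3 applies. The sequence $\{V_k\}$ is nonincreasing and $W_k^+\le2tA_k$. So (7) yields

$$nV_n\le\sum_{k=1}^nV_k\le D(\bar x,x^0)+(\theta+2t)V_0/\delta,$$

which gives the stated rate. The last claim follows because $\alpha(h_N)=\alpha$. ■

**Example 1.** The kernel $\frac14\|x\|^4+\frac12\|x\|^2$ has $\alpha=2-\sqrt3$ [16]. The bound of [1] is about $1.268/L$, while Theorem 1 allows the step $1.3/L$.

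### 3.2. Nearly Symmetric Kernels

When $\alpha$ is close to $1$, the gain is of a different order. A step for which $Q_k+R_k$ is small is almost reversed by the next one, and the asymmetries of the two steps almost cancel.

In this subsection $\varepsilon=1-\alpha\in(0,\frac12]$ and $\eta=\varepsilon\log(1/\varepsilon)$. We have $|p-2|,|q-2|\le2\varepsilon$, and hence

$$r^p\asymp r^q\asymp r^2\qquad(\varepsilon\le r\le1).\tag{11}$$

The asymmetry of a step from $x$ to $y$ is

$$\Delta(x,y):=D(y,x)-D(x,y)=2h(y)-2h(x)-\langle\nabla h(x)+\nabla h(y),y-x\rangle .$$

It satisfies $|\Delta|\le\varepsilon\sigma$. For a base point $u$, let $S(a,b)=\langle\nabla h(u+a)-\nabla h(u),b\rangle$. Summing around a triangle gives

$$\Delta(u,u+a)+\Delta(u+a,u+b)+\Delta(u+b,u)=S(b,a)-S(a,b).\tag{12}$$

The next lemma makes quantitative the argument that only quadratics have $\alpha=1$; see [2] and [16, Proposition 3.3].

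**Lemma 4 (Near symmetry across scales).** *Suppose that $D(u+a,u)\le M$ and $D(u+b,u)\le M$.*

(i) *If $w,w'\in\{ia+jb:|i|,|j|\le1\}$, then $|S(w,w')|\lesssim M$ and $\sigma(u+w,u+w')\lesssim M$.*

(ii) *If $\varepsilon\le\omega\le1$, then $|S(\omega b,a)-S(a,\omega b)|\lesssim\eta\,\omega M$.*

*Proof.* (i) Let $P(w)=D(u+w,u)$. By the three points identity and Lemma 1,

$$P(-w)\le D(u-w,u+w)\le2^qD(u,u+w)\le16P(w).$$

Convexity and Lemma 1 now give $P(ia+jb)\lesssim M$ for $|i|,|j|\le2$. The gradient inequality for $P$ gives $\pm S(w,w')\le P(w\pm w')$. Finally,

$$\sigma(u+w,u+w')=S(w,w)-S(w,w')-S(w',w)+S(w',w').$$

(ii) Let $r,r'\in[\varepsilon,1]$ with $\frac12\le r/r'\le2$. By Lemma 1 and (11), $P(ra),P(r'b)\lesssim r^2M$. Apply (12) and (i) to $(ra,r'b)$. Since $S$ is linear in its second argument, dividing by $rr'$ gives

$$\big|S(ra,b)/r-S(r'b,a)/r'\big|\lesssim\varepsilon M .$$

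A chain of $O(\log(1/\varepsilon))$ such comparisons joins $S(a,b)$ to $S(\omega b,a)/\omega$. ■

**Theorem 2 (Two-step descent).** *There are absolute constants $\varepsilon_0,C_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $1\le\lambda\le2-C_0\varepsilon^2\log^2(1/\varepsilon)$, then*

$$\lambda\big(\Phi(x^k)-\Phi(x^{k+2})\big)\ge\frac{2-\lambda}2\,(A_k+A_{k+1})\qquad(k\ge0).$$

*Consequently, $\{x^k\}$ converges to a solution and $\Phi(x^k)-v(\mathcal P)=O(1/k)$.*

*Proof.* Use the notation of Lemma 2, and put

$$\tau=2-\lambda,\qquad E=\sigma(u,v),\qquad M=A_k+A_{k+1}+E .$$

We may assume that $M>0$. Lemma 4(i) at the base point $x$ gives $M\asymp A_k+A_{k+1}$. Let

$$\omega=\max\big(\varepsilon,\sqrt{E/M}\big),\qquad a=x-u,\qquad b=(v-u)/\omega .$$

Then $D(u+a,u)\le M$ and $D(u+b,u)\le\omega^{-q}E\lesssim M$. So Lemma 4 applies at the base point $u$.

The total asymmetry of the two steps is $\Gamma=A_k-B_k+A_{k+1}-B_{k+1}$. By (12) and Lemma 4(ii),

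$$|\Gamma|=\big|\Delta(u,v)+S(\omega b,a)-S(a,\omega b)\big|\lesssim\eta\,\omega M.\tag{13}$$

We next bound $\omega$. Rewrite (5) as $\nabla h(v)-\nabla h(u)=\tau(\nabla h(x)-\nabla h(u))-\lambda(z+d)$. Take the inner product with $v-u=\omega b$, and use (6) with $w=-t\omega b$, where $0<t\le1$. This gives

$$E\le\tau\omega S(a,b)+\frac2t\big(Q_k+D(x-t\omega b,x)\big)+2R_k .$$

Lemmas 1 and 4(i) give $D(x-t\omega b,x)\le(t\omega)^pD(x-b,x)\lesssim t^{3/2}\omega^2M$. Therefore

$$\omega^2M\le\varepsilon^2M+E\le\varepsilon^2M+C\big(\tau\omega+\sqrt t\,\omega^2\big)M+2Q_k/t+2R_k .$$

Fix $t$ with $C\sqrt t\le\frac14$, and use $C\tau\omega\le\omega^2/4+C^2\tau^2$. We obtain

$$\omega^2M\lesssim(\varepsilon^2+\tau^2)M+Q_k+R_k .$$

Inserting this in (13) and applying Young's inequality gives

$$|\Gamma|\le Q_k+R_k+C'(\eta^2+\eta\tau)(A_k+A_{k+1}).$$

Adding (4) for $k$ and $k+1$, we conclude that

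$$\lambda\big(\Phi(u)-\Phi(v)\big)\ge\tau(A_k+A_{k+1})-\Gamma+Q_k+R_k\ge(\tau-C'\eta^2-C'\eta\tau)(A_k+A_{k+1}).$$

Take $C_0=4C'$, and take $\varepsilon_0$ so small that $C'\eta\le\frac14$. This proves the inequality.

It follows that $\sum_kA_k<\infty$, so Lemma 3 applies. The values are nonincreasing along the even indices and along the odd indices, so (7) gives the rate. ■

## 4. Analysis of the Threshold: Cycles and Sharpness

Our cycles are travelling waves. All coordinates run through the same periodic sequence, with different delays, and one iteration shifts them cyclically. Cyclic symmetry was used to build counterexamples for the heavy-ball method in [11].

Fix distinct points $a,b\in\operatorname{int}\operatorname{dom}h$ and let $e=\nabla h(b)-\nabla h(a)$. For $s\in[0,1]$, set

$$x(s)=\nabla h^*\big(\nabla h(b)-se\big),\qquad\xi(s)=\frac{\langle e,x(s)-a\rangle}{\sigma(a,b)} .$$

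The function $\xi$ is continuous and decreases from $1$ to $0$. Integrating the derivative of $s\mapsto h^*(\nabla h(b)-se)$ gives

$$\int_0^1\xi(s)\,ds=\beta:=\frac{D(a,b)}{\sigma(a,b)},\qquad\inf_{a\ne b}\beta=\frac\alpha{1+\alpha}.\tag{14}$$

### 4.1. Cycles for an Arbitrary Kernel

**Theorem 3 (Attracting cycles).** *Let $h$ be any Legendre function with $\alpha<\frac14$, and let*

$$\lambda>\frac{1+2\sqrt\alpha}{1-2\sqrt\alpha}.$$

*For some $n$, there is a problem satisfying Assumption A for $h_{2n}$ on which NoLips has an orbit of period $n$ containing no solution. An open set of starting points lands on this orbit after one step. If $\alpha=0$ and $\lambda\le2$, one can take $n=\lfloor1/\theta\rfloor+3$.*

*Proof.* Let $\gamma\in(0,1)$ be the fixed point of $\xi$. Since $\xi\ge\gamma$ on $[0,\gamma]$, we have $\gamma^2\le\beta$. The hypothesis reads $\theta(1-2\sqrt\alpha)>4\sqrt\alpha$. By (14), we can therefore choose $a,b$ and $n\ge4$ such that

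$$\theta(1-2\gamma)>4\gamma+\delta(1+\gamma),\qquad\text{where }\delta=\frac1{n-2}.\tag{15}$$

If $\alpha=0$, then $\gamma$ can be made arbitrarily small, and any $n\ge4$ with $\delta<\theta$ will do.

Define two sequences indexed by $\mathbb Z_n$:

$$(u_0,\dots,u_{n-1})=(0,\gamma,\dots,\gamma,1),\qquad(v_0,\dots,v_{n-1})=(0,\delta,2\delta,\dots,1,\gamma).$$

Let $U^k=(x(u_{i+k}))_i$, $V^k=(x(v_{i+k}))_i$ and $Z^k=(U^k,V^k)$. Let $f$ be the indicator function of $K=\operatorname{conv}\{Z^k:k\in\mathbb Z_n\}$, and let $g(U,V)=h_n(U)$. Assumption A holds with $L=1$. All the $Z^k$ have the same value, and their barycenter has a smaller one by strict convexity of $h_n$. So none of them is a solution.

By symmetry, it suffices to study the step from $Z^{-1}$. Multiply the subproblem (1) by $\lambda$, and let $G$ be the gradient of its smooth part at $Z^0$. The two blocks of $G$ have components

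$$\lambda\nabla h(b)-(u_i+\theta u_{i-1})e\qquad\text{and}\qquad-(v_i-v_{i-1})e .$$

We claim that $\langle G,Z^m-Z^0\rangle>0$ for all $m\ne0$. This implies that $Z^{-1}$ is mapped to $Z^0$. Since the inequalities are strict, a whole neighborhood of $Z^{-1}$ is mapped to $Z^0$.

Up to a term independent of $m$, the quantity $-\langle G,Z^m\rangle/\sigma(a,b)$ equals

$$P(m)=c(m)+\theta c(m+1)-(1-\gamma+\delta)\,\xi(v_{m-1})-(\gamma+\delta)\,\xi(v_m),$$

where $c(m)=\sum_i(u_i-\gamma)(\xi(u_{i+m})-\gamma)$. The only nonzero values of $c$ are

$$c(-1)=\gamma^2,\qquad c(0)=-2\gamma(1-\gamma),\qquad c(1)=(1-\gamma)^2 .$$

Since $\xi(v_0)=1$ and $\xi(v_{-1})=\gamma$, we get $P(1)\le0$ and $P(-1)\le0$. For every other $m\ne0$, we have $P(m)\le\theta\gamma^2$. On the other hand, (15) gives

$$P(0)=\theta(1-\gamma)^2-4\gamma+3\gamma^2-\delta(1+\gamma)>\theta\gamma^2 .$$

This proves the claim. ■

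Combining (3) with Theorems 1 and 3 answers the first part of our question.

**Corollary 1.** *For every Legendre function $h$:*

(i) *$\kappa_\infty(h)=1+\alpha(h)$ if and only if $\alpha(h)\in\{0,1\}$;*

(ii) *$\kappa_\infty(h)>1$ if and only if $\alpha(h)>0$.*

By Lemma 1, $\kappa_\infty(h)=1$ whenever $\operatorname{dom}h\ne X$. This covers the Boltzmann–Shannon, Burg, Fermi–Dirac, Hellinger and fractional power kernels of [1, Example 1].

**Remark 3 (Cycles must be long).** Consider a nonconstant orbit of period $n$, for any kernel, and let $d_m=\sum_kD(x^{k-m},x^k)$. Summing (2) over a period, with $u=x^{k-m}$, gives $d_{m+1}\le d_m+\theta d_{n-1}$. Since $d_0=0<d_{n-1}$, we obtain $n\ge1+1/\theta$. For $\alpha=0$, the period in Theorem 3 is thus within $2$ of the shortest possible.

The gain in Section 3 comes from the convexity of $g$. If convexity is dropped, as in [5], the symmetry coefficient gives the exact onset of cycling.

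**Proposition 1 (Nonconvex $g$).** *Let $h$ be Legendre, and drop the convexity of $g$ from Assumption A. If $\lambda<1+\alpha$, every periodic orbit of NoLips is constant. If $\lambda>1+\alpha$, there is a nonconstant periodic orbit for some $h_n$, with $f=0$ and $g$ coercive.*

*Proof.* Identity (4) does not use the convexity of $g$. Summing it over a period gives the first claim.

Let $\lambda>1+\alpha$. For $0\le i<n$, put $s_i=i/(n-1)$ and $\xi_i=\xi(s_i)$, and extend both periodically. Let $\bar\xi$ be the mean of the $\xi_i$. By (14), we can choose $a,b$ and then $n$ so that $\lambda(1-\bar\xi)>1$. Set

$$U^k=(x(s_{i+k}))_i,\qquad G^k=\frac{\theta\nabla h_n(U^k)+\nabla h_n(U^{k+1})}\lambda,\qquad\ell_k=\langle G^k,\cdot-U^k\rangle .$$

For $0\le i<n$ we have $(n-1)(\theta s_i+s_{i+1})=\lambda i+1-n\mathbf 1_{\{i=n-1\}}$. For $1\le m<n$, this gives

$$\ell_k(U^{k+m})=-\frac{n\,\sigma(a,b)}{\lambda(n-1)}\,(\lambda S_m-\xi_{m-1}),\qquad S_m=\sum_{i=0}^{m-1}(\xi_i-\bar\xi).$$

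If $\xi_{m-1}\ge\bar\xi$, then $\lambda S_m\ge\lambda(1-\bar\xi)>1\ge\xi_{m-1}$. Otherwise, $S_m=\sum_{i=m}^{n-1}(\bar\xi-\xi_i)\ge\bar\xi>\xi_{m-1}$. In both cases $\ell_k(U^{k+m})<0$.

Hence $\max_j\ell_j$ coincides with $\ell_k$ near $U^k$. A sufficiently fine mollification of this maximum is a smooth convex function $\varphi$ with $\nabla\varphi(U^k)=G^k$. For $g=h_n-\varphi$, the step (1) maps $U^k$ to $U^{k+1}$. Finally, $g$ is coercive, because $\varphi-\max_j\ell_j$ is bounded and each $G^k$ lies in $\operatorname{int}\operatorname{dom}h_n^*$. ■

### 4.2. Both Orders Are Attained

For small $\alpha$, we now know that $\alpha\le\kappa_\infty(h)-1\lesssim\sqrt\alpha$. Neither order can be improved. Thus $\alpha$ does not determine the margin above $1/L$, even up to a constant factor.

**Theorem 4 (Sharpness).**

(i) *Let $h(x)=|x|^{1+r}/(1+r)$ on $\mathbb R$. Then $\alpha(h)\to0$ as $r\downarrow0$, and $\kappa_\infty(h)\le1+35\,\alpha(h)$ for all small $r>0$.*

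(ii) *There are Legendre functions on $\mathbb R$ with $\alpha(h)>0$ arbitrarily small and $\kappa_\infty(h)-1\gtrsim\sqrt{\alpha(h)}$.*

*Proof of (i).* Nilsson and Giselsson [16] proved that $\alpha(|\cdot|^s)\sim1/(2s)$ as $s\to\infty$. By conjugacy, $\alpha(h)\sim r/2$. Since $6\log320<35$, it suffices to construct a cycle whenever

$$3(320^r-1)\le\theta\le\tfrac34 .$$

*The objective.* Let $\ell=160$ and $\psi(x)=\int_x^\infty(1-|s|^r)^+ds$. Then $0\le\psi\le2r$. For $0<|x|<1$, we have $|\psi''|=h''$ and, since $r\le\frac12$,

$$\psi'(x)^2/h''(x)\le r|x|^{1-r}\log^2|x|\le3r .$$

Let $\chi(t)=\cos(\pi(t-\ell)/\ell)$ on $[\ell,2\ell]$, extended by $1$ on the left and by $-1$ on the right. Let $H_1$ and $H_2$ be $C^1$ functions with second derivatives $h''\mathbf 1_{[-1,1]}$ and $h''\mathbf 1_{[\ell,2\ell]}$.

We claim that both functions $F(x,t)=H_1(x)+H_2(t)\pm\chi(t)\psi(x)$ are convex. For $0<|x|<1$ and $\ell<t<2\ell$,

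$$F_{xx}\ge\frac{(1-\chi^2)h''(x)}2,\qquad F_{xt}^2\le\frac{3\pi^2r}{\ell^2}(1-\chi^2)h''(x),\qquad F_{tt}\ge\frac r{2\ell}-\frac{2\pi^2r}{\ell^2}\ge\frac{6\pi^2r}{\ell^2}.$$

So the Hessian is positive semidefinite there. Elsewhere, off finitely many lines, it is diagonal and nonnegative. Since $F$ is $C^1$, it is convex.

For $n\ge3$ and $\rho\in[\theta/3,2\theta/3]$, define

$$g(x)=\frac12\sum_{j\in\mathbb Z_n}\big[h(x_j)-\chi(x_{j-1})\psi(x_j)\big]+\Big(\frac\rho\lambda-\frac12\Big)\sum_jx_j .$$

The function $h-H_1-H_2$ is convex. By the claim, $g$ and $h_n-g$ are therefore convex. Moreover, $g$ is coercive. Take $f=0$.

*The cycle.* Suppose that all coordinates lie in $[0,1]\cup[2\ell,\infty)$. In the variables $y_j=x_j^r$, the iteration reads

$$y_j^+=\begin{cases}y_j-\rho&\text{if }x_j\le1,\ x_{j-1}\le1,\\ \lambda-\rho-\theta y_j&\text{if }x_j\le1,\ x_{j-1}\ge2\ell,\\ 1-\rho+\frac{1-\theta}2(y_j-1)&\text{if }x_j\ge2\ell.\end{cases}$$

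Put $Y_0=\lambda-\rho$ and $Y_1=1-\rho+(1-\theta)(\theta-\rho)/2$. Then $Y_0\ge(2\ell)^r$ and $Y_1\in[1-\rho,1]$.

The ratio $Y_1/\rho$ is at least $3/\theta-1$ when $\rho=\theta/3$, and at most $3/(2\theta)$ when $\rho=2\theta/3$. These bounds differ by at least $1$. So for some $\rho$ the ratio is a positive integer, which we take as $n-2$. Let $Y_i=(n-1-i)\rho$ for $1\le i<n$. Then $y_j^k=Y_{k-j}$, with indices modulo $n$, is a nonconstant periodic orbit. It contains no solution, because solutions are fixed points. ■

*Proof of (ii).* We choose a kernel whose second derivative is a singular measure. This will force $g$ to be separable.

*The kernel.* Let $\mu$ give mass $1$ to each interval $[m,m+1]$, $m\in\mathbb Z$. Let it divide the mass of each $4$-adic interval of length at most $1$ among its four quarters, in the proportions $2:1:3:2$. This is a variant of a classical construction [12]. The measure $\mu$ has full support and no atoms. It is singular, by the law of large numbers for base $4$ digits.

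The outer proportions both equal $1/4$, which has two consequences. First, adjacent $4$-adic intervals of equal length have mass ratio at most $3$. Hence $\mu$ is doubling: any two adjacent intervals of equal length have comparable mass. Second, $\mu([m,m+t])\asymp\mu([m-t,m])\asymp t$ for $m\in\mathbb Z$. Together, these give $\mu(I)\asymp|I|$ for every interval with $\operatorname{dist}(I,\mathbb Z)\le2|I|$.

Fix an integer $n\ge8$. Let $w=n^2$ on $[0,1]$, $w=n^{-2}$ on $[4n,n^2]$, and $w=1$ elsewhere. Define $h$ by $h''=\nu:=w\mu$. Then $h$ is Legendre and $\operatorname{dom}h=\operatorname{dom}h^*=\mathbb R$. We have

$$D(0,n^2)=\int_0^{n^2}t\,d\nu\lesssim n^2,\qquad D(n^2,0)=\int_0^{n^2}(n^2-t)\,d\nu\ge n^2(n^2-1).$$

So $\alpha(h)\lesssim n^{-2}$. We shall prove that $\kappa_\infty(h)-1\gtrsim1/n$. By Corollary 1, this also shows that $\alpha(h)>0$.

*A three points estimate.* For adjacent intervals $I,J$ with $|J|=n|I|$, we claim that

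$$\nu(I)\lesssim n\,\nu(J).\tag{16}$$

If $\operatorname{dist}(I,\mathbb Z)>|I|$, then $w$ is constant on $I$ and the adjoining part of $J$ of length $|I|$. In this case doubling gives (16). Otherwise $\mu(I)\asymp|I|$ and $\mu(J)\asymp|J|$, and there are three cases.

- If $I$ misses $[0,1]$, then $\nu(I)\lesssim|I|$ and $\nu(J)\gtrsim n^{-2}|J|=|I|/n$.
- If $|I|\ge2n$, then $J$ contains an interval of length $|J|/4$ that avoids $[4n,n^2]$. Hence $\nu(I)\lesssim n^2+|I|\lesssim|J|\lesssim\nu(J)$.
- If $I$ meets $[0,1]$ and $|I|<2n$, then $\nu(I)\lesssim n^2\min(1,|I|)$. The adjoining part of $J$ of length $n\min(1,|I|)$ avoids $[4n,n^2]$. Hence $\nu(J)\gtrsim n\min(1,|I|)$.

This proves (16).

Now let $c$ lie strictly between $a$ and $b$. Put $\Pi=|h'(c)-h'(a)|\,|b-c|$, so that $D(b,a)=D(b,c)+D(c,a)+\Pi$. Let $J$ be the half of $[c,b]$ next to $c$. Let $I$ be the interval of length $|J|/n$ that adjoins $c$ on the other side. Then

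$$\nu([a,c]\setminus I)\,|b-c|\le2nD(c,a),\qquad\nu(I)\,|b-c|\lesssim n\,\nu(J)\,|b-c|\le2nD(b,c).$$

Hence $\Pi\lesssim n\,(D(b,c)+D(c,a))$. For an absolute constant $c_0>0$, we obtain

$$(1+c_0/n)\,\Pi\le D(b,a).\tag{17}$$

*Separability.* Let $g$ and $h_N-g$ be convex on $\mathbb R^N$. The distributional Hessian of $g$ is a positive semidefinite matrix of measures, and $\partial_{ii}g\le\nu(dx_i)\prod_{j\ne i}dx_j$. Since $\nu$ is singular, the diagonal entries are mutually singular. For every bounded Borel set $E$,

$$|\partial_{ij}g(E)|^2\le\partial_{ii}g(E)\,\partial_{jj}g(E).$$

So the off-diagonal entries vanish. Thus $g(x)=\sum_jg_j(x_j)$, where each $g_j$ and each $h-g_j$ is convex.

*Convergence.* The product $(g_j'(a)-g_j'(c))(c-b)$ can be positive only if $c$ lies strictly between $a$ and $b$. In that case it is at most $\Pi$. Let $\bar x$ be a solution, so that $-\nabla g(\bar x)\in\partial f(\bar x)$. We use the three points identity, the monotonicity of $\partial f$, and (17) in each coordinate. With $D=D_{h_N}$,

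$$\begin{aligned}D(\bar x,x^{k+1})-D(\bar x,x^k)+A_k&=\lambda\langle\nabla g(x^k)+s^{k+1},\bar x-x^{k+1}\rangle\\&\le\lambda\langle\nabla g(x^k)-\nabla g(\bar x),\bar x-x^{k+1}\rangle\le\frac{\lambda A_k}{1+c_0/n}.\end{aligned}$$

For $1\le\lambda<1+c_0/n$, this gives $\sum_kA_k<\infty$. Lemma 3 completes the proof. ■

## 5. Application to Linear Inverse Problems

Two families of schemes are derived in [1, §5], one for Burg's entropy and one for the Boltzmann–Shannon entropy. Both kernels have $\alpha=0$. The objectives there are special, however, so Theorem 3 leaves open whether longer steps work for them.

For the Poisson scheme the answer is immediate. With $g(x)=x-\log x$ and Burg's entropy, the iteration is $1/x^+=\lambda-\theta/x$. If $\theta>0$, it is undefined for $x\le\theta/\lambda$.

The second scheme is always well defined. Let $A$ be a nonnegative matrix with nonzero rows and unit column sums, let $b>0$, and let

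$$g(x)=\sum_i\Big[(Ax)_i\log\frac{(Ax)_i}{b_i}-(Ax)_i+b_i\Big].$$

Then $L=1$ for the Boltzmann–Shannon entropy [1, Lemma 8]. With $f=0$, NoLips reads

$$x_j^+=x_j\prod_i\Big(\frac{b_i}{(Ax)_i}\Big)^{\lambda a_{ij}}.\tag{18}$$

For $\lambda=1$, this is generalized iterative scaling, also known as SMART [6, 7].

Suppose that $A$ has full column rank and that $b=A\bar x$ with $\bar x>0$. The Jacobian of (18) at $\bar x$ has its eigenvalues in $[1-\lambda,1)$. So $\bar x$ is locally attracting for every $\lambda\in(0,2)$. For the related Sinkhorn algorithm, global convergence is known on a range of over-relaxations that depends on the data [14]. We show that for (18), no range above $1$ works for all data.

**Theorem 5 (Iterative scaling cannot be uniformly over-relaxed).** *Let $\lambda\in(1,2)$. There are a nonnegative matrix $A$, with unit column sums and full column rank, and a vector $\bar x>0$, such that (18) with $b=A\bar x$ has a nonconstant periodic orbit.*

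*Proof.* We build a wave for a piecewise linear limit of (18), and then perturb it.

*Step 1: the piecewise linear wave.* Let $H=6/(1-\theta^2)$, and fix an integer $M>H/\theta$. Consider

$$(w_0,\dots,w_{n-1})=(-M,\dots,-1,0,\ \underbrace{1,\dots,1}_{\ell},\ \tau,\ 0,-1,\dots,-M),$$

where $\ell\ge1$ and $\tau\in(0,1]$ are to be chosen. Define $u_0=H$ and

$$u_{j+1}=u_j-\lambda\max(u_j,w_j)=\min(-\theta u_j,\ u_j-\lambda w_j).$$

Then $u_1=-\theta H$. Along the first block, where $w_j\le0$, the sequence then stays in $[-\theta H,\theta^2H]$. The first entry equal to $1$ takes it into $(-H-2,0)$. Each further $1$ subtracts $\lambda$, and the entry $\tau$ subtracts $\lambda\tau$.

The number $H-\lambda M(M+1)/2$ is less than $-H-2$. We can therefore choose $\ell$ and $\tau$ so that the last block starts from this value. By induction along that block,

$$u_j=H+\lambda\sum_{i=j}^{n-1}w_i\le H-\lambda M<-M\le w_j .$$

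Hence $u_n=H=u_0$. Moreover, $u_j\le\theta^2H=H-6$ for $0<j<n$.

From now on, indices are taken modulo $n$. Put $v_j=w_j+1\le2$ and $c_j=2-(v_j-v_{j+1})/\lambda\in(1,3)$. The following $2n$ expressions then vanish:

$$\begin{aligned}&u_{j+1}-u_j+\lambda\max(u_j,v_j-1),\\&v_{j+1}-v_j+\lambda\big[\max\big(v_j,\ \max_i(u_{j-i}-c_i)\big)-H+2\big].\end{aligned}\tag{19}$$

Indeed, the maximum in the second line is attained only by the term $i=j$, which equals $H-c_j>H-3\ge3$.

Regard (19) as a map $E(\pi)\in\mathbb R^{2n}$ of the parameters $\pi=(u_1,\dots,u_{n-1},\tau,c_0,\dots,c_{n-1})$, with all other quantities fixed. For $y$ in a small closed ball around $0$, the equation $E(\pi)=y$ has a solution $\pi(y)$ that is continuous in $y$ and equals our wave at $y=0$. To see this, solve the equations in order.

- The first $n-1$ equations give $u_1,\dots,u_{n-1}$ successively, in terms of $\tau$ and $y$.
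- The $n$th equation is then affine in $\tau$ with slope $\lambda$, because $u_j<w_j$ strictly from the entry $\tau$ onward.
- Each remaining equation is affine in its own $c_j$, with slope $-\lambda$.

*Step 2: the matrix.* Let $T$ be large. We use $2n$ unknowns $x_j,x_j'$ and, for each $j$, the following four rows.

| Row of $Ax$ | Entry of $b$ |
|---|---|
| $\rho\,x_j+e^{-T}x_j'$ | $1$ |
| $\rho'x_j'+\sum_ie^{-Tc_i}x_{j-i}$ | $e^{T(H-2)}$ |
| $e^{-T}x_j$ | $1$ |
| $e^{-T}x_j'$ | $1$ |

Here $\rho=1-e^{-T}-\sum_ie^{-Tc_i}$ and $\rho'=1-2e^{-T}$, so all column sums equal $1$.

Consider the point $x_j=e^{Tu_j}$, $x_j'=e^{Tv_j}$. The iteration (18) shifts it cyclically exactly when $E_T(\pi)=0$, where $E_T(\pi)$ has components

$$u_{j+1}-u_j+\frac\lambda T\frac{\partial g}{\partial x_j},\qquad v_{j+1}-v_j+\frac\lambda T\frac{\partial g}{\partial x_j'} .$$

Recall that $\nabla g=A^\top\log(Ax/b)$. Let $T\to\infty$; the following limits are uniform for $\pi$ near $\pi(0)$. The entries $\rho,\rho'$ tend to $1$, and all other entries of $A$ tend to $0$. The numbers $T^{-1}\log((Ax)_i/b_i)$ stay bounded. For the first two kinds of rows, they converge to the factors of $\lambda$ in (19). Hence $E_T\to E$ uniformly near $\pi(0)$.

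For large $T$, the continuous map

$$y\mapsto y-E_T(\pi(y))=(E-E_T)(\pi(y))$$

therefore sends our ball into itself. Brouwer's theorem gives a fixed point, and hence a zero of $E_T$. The system is invariant under cyclic shifts, so this zero yields a periodic orbit. The orbit is nonconstant because $u_0>u_1$.

*Step 3: consistency.* The last two kinds of rows give $A$ full column rank. They also make $g$ coercive, with inward slope $-\infty$ at the boundary of the orthant. So $g$ has a minimizer $\bar x>0$, and $A^\top\log(A\bar x/b)=0$. Replacing $b$ by $A\bar x$ leaves $\nabla g$, and hence (18), unchanged. ■

## 6. Concluding Remarks

The number $(1+\alpha)/L$ is the exact limit of one-step descent, and the exact onset of cycling when $g$ may be nonconvex. For convex problems, it is the dimension-free limit of convergence only at the two extreme values of $\alpha$. In between, the convexity of $g$ ties consecutive steps together and permits longer ones.

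Three questions remain open. We have not computed $\kappa_\infty(h)$ exactly for any kernel with $0<\alpha<1$; the quartic kernel is the natural first case. We have not determined whether the order in Theorem 2 is optimal, nor whether a nonquadratic kernel can have $\kappa_\infty(h)=2$. Finally, the dimension of our counterexamples grows as $\lambda\downarrow1/L$, so they do not determine $\kappa(h_N)$ for fixed $N\ge2$.

## References

[1] H.H. Bauschke, J. Bolte, and M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, *Mathematics of Operations Research* 42 (2017), 330–348.

[2] H.H. Bauschke and J.M. Borwein, Joint and separate convexity of the Bregman distance, in *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications*, Elsevier, 2001, 23–36.

[3] B. Birnbaum, N.R. Devanur, and L. Xiao, Distributed algorithms via gradient descent for Fisher markets, *ACM Conference on Electronic Commerce* (2011), 127–136.

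[4] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Mathematical Programming* 195 (2022), 553–603.

[5] J. Bolte, S. Sabach, M. Teboulle, and Y. Vaisbourd, First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems, *SIAM Journal on Optimization* 28 (2018), 2131–2151.

[6] C.L. Byrne, Iterative image reconstruction algorithms based on cross-entropy minimization, *IEEE Transactions on Image Processing* 2 (1993), 96–103.

[7] J.N. Darroch and D. Ratcliff, Generalized iterative scaling for log-linear models, *Annals of Mathematical Statistics* 43 (1972), 1470–1480.

[8] R.-A. Dragomir, M. Even, and H. Hendrikx, Fast stochastic Bregman gradient methods: sharp analysis and variance reduction, *International Conference on Machine Learning* (2021), arXiv:2104.09813.

[9] R.-A. Dragomir, A.B. Taylor, A. d'Aspremont, and J. Bolte, Optimal complexity and certification of Bregman first-order methods, *Mathematical Programming* 194 (2022), 41–83.

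[10] L. Forzani and D. Maldonado, Properties of the solutions to the Monge–Ampère equation, *Nonlinear Analysis* 57 (2004), 815–829.

[11] B. Goujaud, A. Taylor, and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291, 2023.

[12] J.-P. Kahane, Trois notes sur les ensembles parfaits linéaires, *L'Enseignement Mathématique* 15 (1969), 185–192.

[13] S. Kindermann, A note on the approximate symmetry of Bregman distances, arXiv:1808.06790, 2018.

[14] T. Lehmann, M.-K. von Renesse, A. Sambale, and A. Uschmajew, A note on overrelaxation in the Sinkhorn algorithm, *Optimization Letters* 16 (2022), 2209–2220.

[15] H. Lu, R.M. Freund, and Y. Nesterov, Relatively smooth convex optimization by first-order methods, and applications, *SIAM Journal on Optimization* 28 (2018), 333–354.

[16] M. Nilsson and P. Giselsson, The symmetry coefficient of positively homogeneous functions, arXiv:2504.18296, 2025.

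[17] H. Ou, P. Latafat, and A. Themelis, Linesearch-free adaptive Bregman proximal gradient for convex minimization under local relative smoothness, arXiv:2508.01353, 2025.

[18] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[19] V.X. Wang and V. Garg, Mirror descent at the edge of stability, arXiv:2611.29043, 2026.
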